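# Sharp Thresholds for Random Projections of Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many random projections are needed, in the worst case, to preserve all distances on a compact $K$-dimensional submanifold of $\mathbb R^N$ within a factor $1\pm\epsilon$, with probability $1-\rho$. Let $n$ be the volume of the manifold measured in units of its reach, or of its local feature size, and let $L=\log(n^2/\rho)$. The answer is
$$M=\frac{L+(K-\frac12)\log(1+L/K)+O(K)}{\epsilon+\epsilon^2/2-\log(1+\epsilon)}.$$
The term $O(K)$ can be taken to be $23K$ in the sufficient condition. The matching necessary condition holds once $n\ge C^K$. After an explicit rescaling, random projections are optimal to this precision among all nonadaptive linear maps.

The threshold follows from a two-sided estimate of the failure probability that remains valid down to $M=2K+1$, where it gives a quantitative Whitney theorem with the sharp exponent for random projections. For Gaussian matrices and fixed $K$ and $\epsilon$, we also find the exact asymptotics of small worst-case failure probabilities, and manifolds that attain them.

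**Keywords.** Manifolds, random projections, reach, Johnson–Lindenstrauss lemma, Whitney embedding, chaining.

**AMS Subject Classification.** 53A07, 57R40, 60B20, 60G70, 94A12.

## 1 Introduction

### 1.1 Stable embeddings of manifold models

A family of signals with $K$ continuous parameters traces out a $K$-dimensional manifold $\mathcal M\subset\mathbb R^N$. A linear map $\Phi:\mathbb R^N\to\mathbb R^M$ compresses the family faithfully if
$$(1-\epsilon)|x-y|\le|\Phi x-\Phi y|\le(1+\epsilon)|x-y|\qquad\text{for all }x,y\in\mathcal M. \tag{1}$$
When $\Phi$ is drawn at random, without reference to $\mathcal M$, the design question is how large $M$ must be.

### 1.2 Known measurement bounds

#### 1.2.1 Point clouds

For finite sets, the Johnson–Lindenstrauss lemma [17] has been refined in two directions that concern us. Burr, Gao and Knoll [5] found the exact asymptotic constant in its distributional form. Matoušek [19] studied very small $M$, where a set of $n$ points is embedded with distortion about $n^{2/M}$.

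#### 1.2.2 Manifolds

Let $\mathcal M$ have volume $V$ and reach $\tau$, that is, condition number $1/\tau$. Baraniuk and Wakin [3, Theorem 3.1] proved that a scaled random orthoprojector satisfies (1) with probability $1-\rho$ for
$$M=O\big(\epsilon^{-2}K\log(NVR\tau^{-1}\epsilon^{-1})\log(1/\rho)\big),$$
where $R$ is a covering parameter. Clarkson [6] removed $N$ and introduced averaged curvature quantities, in a bound that is asymptotic in $\epsilon$. For Gaussian matrices, $\epsilon\le1/3$ and $V/\tau^K\ge(21/(2\sqrt K))^K$, Eftekhari and Wakin [10] obtained the explicit condition
$$M\ge18\epsilon^{-2}\max\Big(24K+2K\log\frac{\sqrt K}{\tau\epsilon^2}+\log(2V^2),\ \log\frac8\rho\Big). \tag{2}$$
Work of Dirksen [8] and of Iwen, Schmidt and Tavakoli [15] gives the best known order,
$$M\ge C\epsilon^{-2}\Big(K+\log\frac{V}{\omega_K\tau^K}+\log\frac1\rho\Big), \tag{3}$$
where $\omega_K$ is the volume of the unit $K$-ball and $C$ is unspecified.

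The lower bound in [16] applies to arbitrary maps, but it contains a factor $\tau^2/\operatorname{diam}(\mathcal M)^2$ and stays bounded as $\epsilon\to0$. Lahiri, Gao and Ganguli [18] gave approximate calculations and simulations for a random model of manifolds, which suggest that the proved constants are far too large.

### 1.3 Contributions: From orders of magnitude to thresholds

We go beyond (2) and (3) in four ways.

- We locate the threshold for $M$, including its leading constant and its second term (Theorems 3.1 and 3.2). We do the same for the best possible distribution of matrices (Corollary 3.1).
- We treat every $M\ge2K+1$, including the range where (3) gives no information. The worst-case distortion grows like $n^{2/(M-2K)}\sqrt{1+(\log n)/M}$ (Corollary 3.2).
- We replace $V/\tau^K$ by an integral of the local feature size, so that one small feature is no longer charged to the whole manifold.
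- We find the asymptotically exact worst-case failure probability of a Gaussian matrix when that probability is small (Theorem 3.3).

Several ideas come from earlier work. Short and long chords are treated separately, as in [3, 6, 10]. Our chaining lemma is an analogue, for norms of Gaussian vectors, of Talagrand's tail bound for Gaussian processes with polynomial covering numbers [22]. The use of small cells in Theorem 3.3 follows the Pickands–Piterbarg method [20], and the sum over faces there is in the spirit of the tube method [1]. The passage to arbitrary distributions uses a singular value decomposition, as in [5].

Section 2 fixes notation and the geometric assumptions. Section 3 states and proves the results, and Section 4 gives two applications. Four lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

A *manifold* is a compact smooth submanifold of $\mathbb R^N$ without boundary, of dimension $K\ge1$. It need not be connected. Its tangent space at $x$ is $\mathrm{Tan}_x$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|S^j|$ for the volume of the unit $j$-sphere. The letters $c,C$ denote positive absolute constants that may change from line to line.

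The matrix $G$ has $M$ rows and independent standard Gaussian entries. A *random projection* $\Phi$ is either $G/\sqrt M$, or $\sqrt{N/M}$ times a uniformly random $M\times N$ matrix with orthonormal rows (an orthoprojector, with $M\le N$).

### 2.2 Condition number and normalized volume

**Definition 2.1** *A* feature size *on $\mathcal M$ is a $1$-Lipschitz function $\ell:\mathcal M\to(0,\infty)$ such that*
$$\operatorname{dist}(y-x,\mathrm{Tan}_x)\le\frac{|y-x|^2}{2\ell(x)}\qquad\text{for all }x,y\in\mathcal M. \tag{4}$$
*For $n\ge1$, we say that $\mathcal M$ has* normalized volume at most $n$ *if $\omega_K^{-1}\int_{\mathcal M}\ell^{-K}\le n$ for some feature size $\ell$.*

The reach $\tau$ is the largest constant feature size [11, Theorem 4.18]. Hence any $n\ge\max(1,V/(\omega_K\tau^K))$ is admissible. The local feature size [2], which is the distance to the medial axis, also satisfies (4) [11, Theorem 4.8(7)]. It is at least $\tau$ everywhere.

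Inequality (4) and polarization bound the second fundamental form by $\|\mathrm{II}_x\|\le1/\ell(x)$. The monotonicity formula [21, §17] then gives, for $x\in\mathcal M$,
$$\operatorname{vol}(\mathcal M\cap B(x,s))\ge e^{-Ks/\ell_0}\,\omega_Ks^K\qquad\text{if }\ell\ge\ell_0\text{ on }\mathcal M\cap B(x,s). \tag{5}$$

### 2.3 Covering the secants

A *secant* is a vector $(x-y)/|x-y|$ with $x\ne y$ in $\mathcal M$. It is *short* if $|x-y|\le\ell(x)/20$. We measure the distance between unit vectors by the sine of their angle. A $\delta$-*net* of $S$ is a subset of $S$ that comes within $\delta$ of every point of $S$.

**Lemma 2.1** *Let $\mathcal M$ have normalized volume at most $n$, and let $0<\delta<1$. The short secants have a $\delta$-net of size at most $2700^Kn\,\delta^{-2K}$. The set of all secants has one of size at most $17100^Kn^2\delta^{-2K}$.*

**Proof:** See Appendix A.

Both the exponent $2$ of $n$ and the exponent $2K$ of $1/\delta$ will be visible in the final threshold.

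### 2.4 Crossing a level

Given $\sigma>0$ with $\sigma\ne1$, put
$$r=\sigma\sqrt M,\qquad t=\frac{|M-r^2|}{r},\qquad I(\sigma)=\frac{\sigma^2-1}2-\log\sigma,\qquad \Psi(\sigma)=\Big(\frac{t^2}K\Big)^{K}\frac{f(r)}t,$$
where $f(s)\propto s^{M-1}e^{-s^2/2}$ is the $\chi_M$ density. Stirling's formula gives
$$e^{-1/(6M)}\le\sqrt\pi\,\sigma\,e^{MI(\sigma)}f(r)\le1. \tag{6}$$
Since $t^2=MI'(\sigma)^2$, and $1\le I''\le17$ on $[1/4,\infty)$, we have
$$2MI(\sigma)\le t^2\le34MI(\sigma)\qquad(\sigma\ge1/4). \tag{7}$$
For $\sigma\le1/2$ we have $\frac34\sqrt M\le\sigma t\le\sqrt M$. Together with (6) and $(M/K)^K\le e^{M/e}$, this yields
$$c^M\sigma^{M-2K}\le\Psi(\sigma)\le e^M\sigma^{M-2K}\qquad(\sigma\le1/2,\ M>2K). \tag{8}$$

Once $\sigma$ is fixed, "$a$ is *beyond* $b$" means $a>b$ if $\sigma>1$, and $a<b$ if $\sigma<1$. For $\Delta\ge0$, the relaxed level $r[\Delta]$ is $r-\Delta$ in the first case and $r+\Delta$ in the second. For a set $S$ of unit vectors, let
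$$P(S,s)=\mathbb P\{|Gu|\text{ is beyond }s\text{ for some }u\in S\}.$$
We say that $\Phi$ *crosses* $\sigma$ if $|\Phi u|$ is beyond $\sigma$ for some secant $u$. Thus (1) fails exactly when $\Phi$ crosses $1+\epsilon$ or $1-\epsilon$.

We will use the following bound [7, Theorem II.13]. For an $a\times b$ standard Gaussian matrix $G'$,
$$\mathbb P\Big\{\sup_{|u|=1}\big||G'u|-\sqrt a\big|>\sqrt b+z\Big\}\le2e^{-z^2/2}. \tag{9}$$

## 3 Main Results

### 3.1 Theory

For $n\ge1$ and $0<\rho<1$, set
$$L=\log(n^2/\rho),\qquad\Theta=L+\big(K-\tfrac12\big)\log(1+L/K).$$
Note that $0.8\epsilon^2\le I(1+\epsilon)\le\epsilon^2$ for $0<\epsilon<1$.

**Theorem 3.1** *Let $\mathcal M$ have normalized volume at most $n$, and let $\Phi$ be a random projection.*

*(a) If $t^2\ge2K$, then $\Phi$ crosses $\sigma$ with probability at most $10^{7K}n^2\Psi(\sigma)$.*

*(b) If $0<\epsilon<1$ and*
$$M\ge\frac{\Theta+23K}{I(1+\epsilon)}, \tag{10}$$
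*then (1) holds with probability at least $1-\rho$.*

**Proof:** See Section 3.2.

Part (a) can be reversed up to a factor $C^K$, which amounts to changing $\tau$ by an absolute factor.

**Theorem 3.2** *For every $K$ and every $n\ge C^K$ there is a connected manifold $\mathcal M_{K,n}$, with $V/(\omega_K\tau^K)\le n$, that has the following property. For all $M>2K$ and $0<\sigma\le2$ with $t^2\ge900K$, a Gaussian random projection crosses $\sigma$ with probability at least*
$$\min\{0.9,\ c^Kn^2\Psi(\sigma)\}.$$
*For orthoprojectors, the same bound holds for the lower limit of the probability as $N\to\infty$.*

**Proof:** See Section 3.3.

For fixed $K$ and $\epsilon$, the factor $C^K$ can be removed as well.

**Theorem 3.3** *Fix $K$ and $0<\epsilon<1$. Let $P^*(v,M)$ be the supremum, over all $N$ and all manifolds with $V/\tau^K\le v$, of the probability that $G/\sqrt M$ violates (1). With $\sigma=1+\epsilon$, put*
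$$\Lambda=\frac{v^2}{2(8\pi)^K}\,t^{2K-1}f(r).$$
*As $v$ and $M$ tend to infinity, at any relative rate,*
$$(1-o(1))\frac{\Lambda}{1+\Lambda}\le P^*(v,M)\le(1+o(1))\Lambda.$$
*In particular, $P^*\sim\Lambda$ whenever $\Lambda\to0$.*

**Proof:** See Section 3.4.

Let $M^*$ be the least integer such that, for all $N\ge M\ge M^*$, property (1) holds with probability at least $1-\rho$ for each manifold in $\mathbb R^N$ of normalized volume at most $n$.

**Corollary 3.1** *Let $n\ge C^K$ and $\rho\le1/3$. The implied constants below are absolute.*

*(a) For either kind of random projection and $0<\epsilon<1$, we have $M^*=(\Theta+O(K))/I(1+\epsilon)$.*

*(b) Let $0<\epsilon\le1/2$ and $\nu=\sqrt{\operatorname{artanh}(\epsilon)/\epsilon}$. Allow any distribution of $M\times N$ matrices, which may depend on all the parameters but not on the manifold. The smallest achievable $M^*$ is $(\Theta+O(K))/I(\nu(1+\epsilon))$. The rescaled random projection $\Phi/\nu$ achieves this bound.*

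The *distortion* of $\Phi$ is $\sup|\Phi u|/\inf|\Phi u|$, where $u$ ranges over the secants.

**Corollary 3.2** *Let $M>2K$, and let $\mathcal M$ have normalized volume at most $n$. With probability at least $1-\rho$, a random projection has distortion at most*
$$\big(C^Mn^2/\rho\big)^{1/(M-2K)}\sqrt{1+L/M}.$$
*For $n\ge C^K$, with probability at least $0.8$, a Gaussian random projection of $\mathcal M_{K,n}$ has distortion at least*
$$\big(c^Mn^2\big)^{1/(M-2K)}\sqrt{1+(\log n)/M}.$$

**Proof of both corollaries:** See Section 3.5.

### 3.2 Proof of Theorem 3.1

The usual chaining argument divides the allowed error among the scales, and so loses a constant factor in the exponent. We instead bound each increment conditionally on a crossing. The level then has to be relaxed by only $O(K/t)$ in total, which costs a factor $C^K$ in probability. A polar decomposition transfers the result to orthoprojectors.

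#### 3.2.1 Chaining at a rare level

**Lemma 3.1** *Let $d=2K\le t^2$, $0<\eta\le1$ and $\delta_0=\eta\sqrt d/(5t)$. Suppose that $S$ has a $\delta$-net of size at most $A\delta^{-d}$ for every $\delta\le\delta_0$. Let $S_0$ be any set of unit vectors that comes within $\delta_0$ of every point of $S$. Then*
$$P(S,r)\le P\big(S_0,r[0.67\sqrt\eta\,d/t]\big)+1.5A\delta_0^{-d}\big(4e^{1.01-2/\eta}\big)^d\frac{f(r)}t. \tag{11}$$
*Moreover, if the net hypothesis holds with $\eta=1$, then $P(S,r)\le140^KA\,\Psi(\sigma)$.*

**Proof:** See Appendix B.

By Lemmas 2.1 and 3.1, a Gaussian random projection crosses $\sigma$ with probability at most $(2.4\cdot10^6)^Kn^2\Psi(\sigma)$.

#### 3.2.2 Orthoprojectors

Write $G=(GG^T)^{1/2}\Phi_0$. Then $\Phi_0$ is a uniform orthoprojector independent of $GG^T$. Put $\Phi=\sqrt{N/M}\,\Phi_0$. For a fixed unit vector $w$, the norm $|(GG^T)^{1/2}w|=|G^Tw|$ has the $\chi_N$ law. Hence, conditionally on $\Phi$, the variable $|Gu|/\sqrt M$ is distributed as $|\Phi u|\,\chi_N/\sqrt N$.

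Since $N\ge2$, the $\chi_N^2$ density is log-concave. By Grünbaum's inequality [12], each side of its mean has probability at least $1/e$. So whenever $\Phi$ crosses $\sigma$, the matrix $G/\sqrt M$ does so with conditional probability at least $1/e$. As $2.4e<10$, part (a) follows.

#### 3.2.3 Synthesis

Suppose that $\sigma\ge1/4$ and $q:=MI(\sigma)\ge\Theta+23K$. By (7), part (a) applies. By (6) and (7), the probability of crossing $\sigma$ is at most
$$10^{7K}n^2\Big(\frac{34q}K\Big)^{K-1/2}\frac{4e^{-q}}{\sqrt\pi}\le\frac12e^{19.7K}n^2\Big(\frac qK\Big)^{K-1/2}e^{-q}.$$
The right side decreases in $q$ for $q\ge K$. At $q=\Theta+23K$ we have $q/K\le23(1+L/K)$, and $19.7+\log23<23$. Therefore
$$\mathbb P\{\Phi\text{ crosses }\sigma\}\le\rho/2\qquad\text{if }\sigma\ge1/4\text{ and }MI(\sigma)\ge\Theta+23K. \tag{12}$$

Both $I(1-\epsilon)$ and $I(1/4)$ exceed $I(1+\epsilon)$. So the solution $\sigma_-<1$ of $I(\sigma_-)=I(1+\epsilon)$ is larger than both $1-\epsilon$ and $1/4$. Applying (12) to $\sigma_-$ and to $1+\epsilon$ proves part (b). $\square$

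### 3.3 Proof of Theorem 3.2

We build a connected manifold containing about $c^Kn$ spherical bands in mutually orthogonal subspaces. Each pair of bands produces a crossing with probability at least $c^K\Psi$. A truncated second moment argument then shows that the contributions of the pairs add up.

#### 3.3.1 Constructing the manifold

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-2/3,2/3]$ and is supported in $(-3/4,3/4)$. For $m\ge3$, let $Z=(\mathbb R/m\mathbb Z)\times S^{K-1}$, with the product metric $d_Z$. When $K=1$, keep only one point of $S^0$. Define $F:Z\to(\mathbb R^{K+1})^m$ by giving its $i$th block as
$$F_i(s,\theta)=\zeta(s-i)\,\big(\sin(s-i),\ \cos(s-i)\,\theta\big),$$
where $s-i$ is represented in $(-m/2,m/2]$. At most two blocks are nonzero at any point. Hence the first two derivatives of $F$ along unit speed geodesics are bounded by $C$.

Given $z=(s,\theta)$ and $z'=(s',\theta')$, choose $i$ with $|s-i|\le1/2$.

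- If $s'$ is within $1/6$ of $s$, then $F_i$ is the latitude parametrization of $S^K$ at both points, with latitudes at most $2/3$. So $|F_i(z)-F_i(z')|\ge c\,d_Z(z,z')$.
- Otherwise, $F_i(z')$ lies on a ray at angle at least $1/6$ from the unit vector $F_i(z)$. So $|F_i(z)-F_i(z')|\ge\sin(1/6)$.

Thus $|F(z)-F(z')|\ge c\min(1,d_Z(z,z'))$, and $F$ is an embedding. Inequality (4) holds with $\ell\equiv c$, by Taylor's theorem when $d_Z\le1$ and by the separation just proved when $d_Z>1$.

The volume is at most $C^Km|S^{K-1}|=C^KmK\omega_K$. Hence $V/(\omega_K\tau^K)\le C_0^Km$ for an absolute constant $C_0$. We take $m=\lfloor n/C_0^K\rfloor$ and $\mathcal M_{K,n}=F(Z)$.

The image of $\{|s-i|\le1/4\}$ is a *band* in the unit sphere of block $i$. It occupies a fraction at least $1/(4\pi)$ of that sphere.

#### 3.3.2 One pair of bands

Consider an $M\times(j+1)$ Gaussian matrix with $M>j$. Let $s$ be its largest singular value if $\sigma>1$, and its smallest if $\sigma<1$. Let $w_1,\dots,w_j$ be the squares of the others. Factoring the Wishart eigenvalue density, as in [9], shows that $(s,w)$ has density
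$$\gamma_j\,f(s)\,s^{-j}\prod_{i=1}^j|s^2-w_i|\;\mathbf 1\{s\text{ is beyond every }\sqrt{w_i}\},\qquad\gamma_j=\frac{|S^j|}{2(2\pi)^{j/2}}. \tag{13}$$
The reference measure is $ds$ times the law of the squared singular values of an $(M-1)\times j$ Gaussian matrix. The right singular line belonging to $s$ is uniform and independent of $(s,w)$.

**Lemma 3.2** *Let $T=\{(\theta,-\psi)/\sqrt2:\theta,\psi\in S^K\}\subset S^{2K+1}$. If $M>2K$ and $t^2\ge900K$, then $P(T,r)\ge c^K\Psi(\sigma)$.*

**Proof:** See Appendix C.

Let $p$ be the probability that $|Gu|$ is beyond $r$ for some secant $u$ joining two given bands. Independent uniform rotations of the two blocks preserve the law of $G$. They move any given pair $(\theta,\psi)$ into the bands with probability at least $(4\pi)^{-2}$. Therefore
$$p\ge c^K\Psi(\sigma). \tag{14}$$

#### 3.3.3 Many pairs

The next lemma says that a crossing is seldom due to one block alone.

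**Lemma 3.3** *Let $G_1,G_2$ be independent $M\times k$ Gaussian matrices, where $k\in\{K+1,K+2\}$, $M>2K$ and $t^2\ge900K$. Let $H$ be the conditional probability, given $G_1$, that $|G_1\theta-G_2\psi|/\sqrt2$ is beyond $r$ for some unit vectors $\theta,\psi$. There are absolute constants $\sigma_0,\alpha>0$ with the following properties.*

*(a) If $\sigma\le\sigma_0$ and $k=K+1$, then $\mathbb EH^2\le C^K\Psi^{3/2}$.*

*(b) If $\sigma_0\le\sigma\le2$, then $\mathbb EH^{1+\alpha}\le C^Ke^{-cMI(\sigma)}\Psi^{1+\alpha/2}$.*

**Proof:** See Appendix D.

**Lemma 3.4** *Let $G_1,\dots,G_m$ be i.i.d., and let $E_{ij}$ be the event that $(G_i,G_j)$ lies in a fixed symmetric set. Put $p=\mathbb P(E_{12})>0$, $\mu=\binom m2p$ and $H_i=\mathbb P(E_{ij}\mid G_i)$. Suppose that $\mathbb EH_1^{1+\alpha}\le\Gamma p^{1+\alpha/2}$ for some $\alpha>0$, and that $\beta^\alpha>2\Gamma$. Then*
$$\mathbb P\Big(\bigcup_{i<j}E_{ij}\Big)\ge\frac{(1-2\Gamma\beta^{-\alpha})^2\mu}{1+3\beta\sqrt\mu+\mu}.$$

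**Proof:** Let $X$ count the pairs for which $E_{ij}$ holds and $H_i,H_j\le\beta\sqrt p$. Since $\mathbb E[H_1;H_1>\beta\sqrt p]\le\Gamma\beta^{-\alpha}p$, we have $\mathbb EX\ge(1-2\Gamma\beta^{-\alpha})\mu$.

Disjoint pairs are independent. Two pairs with a common index are both counted with probability at most $\mathbb E[H_1^2;H_1\le\beta\sqrt p]\le\beta p^{3/2}$. Hence
$$\mathbb EX^2\le\mu+m(m-1)(m-2)\beta p^{3/2}+\mu^2\le\mu+3\beta\mu^{3/2}+\mu^2.$$
Now use $\mathbb P\{X>0\}\ge(\mathbb EX)^2/\mathbb EX^2$. $\square$

#### 3.3.4 Synthesis

Apply Lemma 3.4 to the blocks of $G$, with $E_{ij}$ the event of a crossing between bands $i$ and $j$. By (14) and Lemma 3.3, we may take $\Gamma=C^K$, using the exponent $\alpha=1$ when $\sigma\le\sigma_0$. Choose $\beta=C^K\ge1$ so that $2\Gamma\beta^{-\alpha}\le0.01$. Since $3\beta\sqrt\mu\le45\beta^2+\mu/20$, the crossing probability is at least
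$$\frac{0.98\mu}{46\beta^2+1.05\mu}\ge\min\{0.9,\ c\mu/\beta^2\}.$$
Also $\mu\ge c^Kn^2\Psi$, which proves the Gaussian statement.

Finally, $GG^T/N$ tends to the identity in probability as $N\to\infty$. By Section 3.2.2, the scaled orthoprojector restricted to the span of $\mathcal M_{K,n}$ converges in law to the Gaussian projection. Crossing is an open condition, so the portmanteau theorem gives the last statement. $\square$

### 3.4 Proof of Theorem 3.3

For the upper bound, we replace small patches of the secant set by spherical polytopes. On a polytope, the maximum of $|Gu|$ is attained at a singular vector, whose distribution is known. For the lower bound, we use unit spheres at mutual distance exactly $2$.

In this section $\tau=1$, $\sigma=1+\epsilon$, and implied constants may depend on $K$ and $\epsilon$. Thus $t\asymp r\asymp\sqrt M$. Put
$$W=(2\pi)^{-K}t^{2K-1}f(r),\qquad\text{so that}\qquad\Lambda=\tfrac12\,4^{-K}v^2W.$$

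#### 3.4.1 Preliminaries

Fix $j$ and $z$, and set $s=r+z/t$ in (13). Then $f(s)/f(r)\to e^{-z}$. Under the reference measure, $w_i/M\to1$ in probability, so $(st)^{-j}\prod_i(s^2-w_i)\to1$ in probability. On the support of (13), this product is $O((1+|z|)^j)$. Also $f(s)\le e^{-z}f(r)$ for $z\ge0$. Dominated convergence gives
$$P(S^j,r-z/t)\sim\gamma_j\,e^z\,t^{j-1}f(r). \tag{15}$$

#### 3.4.2 Upper bound

By Theorem 3.1(a), the probability of crossing $1-\epsilon$ is $o(\Lambda)$, because $I(1-\epsilon)>I(1+\epsilon)$. By Lemmas 2.1 and 3.1, short secants contribute $O(vW)=o(\Lambda)$. It remains to treat crossings of $1+\epsilon$ by chords longer than $1/20$.

Let $h=M^{-1/3}$, so that $th\to\infty$ and $th^2\to0$. Fix $\eta\in(0,1]$, and a convex polytope $\Pi\subset\mathbb R^K$ that contains the unit ball and has volume at most $(1+\eta)\omega_K$. For $|x-y|\ge1/25$, let $S_{xy}$ be the set of secants joining $\mathcal M\cap B(x,h)$ to $\mathcal M\cap B(y,h)$. By the charts of Appendix A, it satisfies the net hypothesis of Lemma 3.1 with $A=O(h^{2K})$.

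Place isometric copies $\Pi_x,\Pi_y$ of $\Pi$ in the two tangent spaces. Let $S_0$ be the radial projection onto the unit sphere of the polytope $x-y+h\Pi_x-h\Pi_y$. By (4), every point of $S_{xy}$ is within $O(h^2)$ of $S_0$. This is less than $\delta_0$ for large $M$, so (11) applies.

The set $S_0$ is a spherical polytope of dimension at most $2K$. For fixed $\eta$, it has a bounded number of faces, and each $j$-dimensional face has volume $O(h^j)$. By Hadamard's inequality, the subtraction map $\mathrm{Tan}_x\times\mathrm{Tan}_y\to\mathbb R^N$ has Jacobian at most $1$. Hence
$$\operatorname{vol}_{2K}(S_0)\le(1+o(1))(1+\eta)^2\omega_K^2h^{2K}|x-y|^{-2K}.$$

The maximum of $|Gu|$ on $S_0$ is attained in the relative interior of some face $Q$. A local maximum of a quadratic form on a sphere is a global maximum. So the maximizer is a top singular vector of $G$ restricted to the span of $Q$. It follows that
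$$P(S_0,s)\le\sum_{j=0}^{2K}\ \sum_{\dim Q=j}\frac{2\operatorname{vol}_j(Q)}{|S^j|}\,P(S^j,s).$$
By (15), the terms with $j<2K$ are $o(h^{2K}W)$ at the level used in (11), since $th\to\infty$. We conclude that, uniformly in $\mathcal M$, $x$ and $y$,
$$P(S_{xy},r)\le\omega_K^2h^{2K}W\Big[(1+\eta)^2e^{1.34K\sqrt\eta}|x-y|^{-2K}+O\big(\eta^{-2K}e^{-4K/\eta}\big)+o(1)\Big].$$
Letting $M\to\infty$ and then $\eta\to0$, we may replace the bracket by $|x-y|^{-2K}+o(1)$.

Suppose that a pair $(x_*,y_*)$ with $|x_*-y_*|>1/20$ produces a crossing. Then so does $S_{xy}$ whenever $x,y$ are within $h$ of $x_*,y_*$, in either order. By (5), these pairs $(x,y)$ have measure at least $(2-o(1))\omega_K^2h^{2K}$. By Markov's inequality, the probability of such a crossing is at most
$$\big(\tfrac12+o(1)\big)W\iint_{|x-y|\ge1/25}\big(|x-y|^{-2K}+o(1)\big)\,dx\,dy.$$

Pairs with $|x-y|\ge2$ contribute at most $(4^{-K}+o(1))v^2$ to the integral. On a set of reach $1$, points at distance less than $2$ are at geodesic distance at most $\pi$ [4, Theorem 1]. By the Gauss equation, the sectional curvatures are at least $-2$. Bishop's inequality then shows that geodesic balls of radius $\pi$ have volume $O(1)$. So the remaining pairs contribute $O(v)$, and the upper bound follows.

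#### 3.4.3 Lower bound

Take $m=\lfloor v/|S^K|\rfloor$ mutually orthogonal copies of $\mathbb R^{K+2}$, and in each the sphere $\{(1,\theta):\theta\in S^K\}$. Points on different spheres are at distance exactly $2$. Hence (4) holds with $\ell\equiv1$, and the union satisfies $V/\tau^K\le v$.

The secants from one sphere to another form the set $T'=\{(1,\theta,-1,-\psi)/2\}$. This is a submanifold of codimension two in a great sphere $S^{2K+2}$. It is disjoint from $-T'$ and has volume $4^{-K}|S^K|^2$. A uniform line comes within a small angle $\vartheta$ of $T'$ with probability $(1+o(1))\,2\pi\vartheta^2\operatorname{vol}(T')/|S^{2K+2}|$.

Use (13) with $j=2K+2$, where $s=r+z/t$ with $z>0$, and $w_i=(1+o(1))M$. A unit vector at angle $\vartheta$ from the top singular line satisfies
$$|Gu|^2\ge s^2-(s^2-\min_iw_i)\sin^2\vartheta.$$
This exceeds $r^2$ when $\vartheta^2<(1-o(1))\,2z/t^2$. By Section 3.4.1 and Fatou's lemma,
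$$P(T',r)\ge(1-o(1))\int_0^\infty\gamma_{2K+2}\,t^{2K+2}f(r)e^{-z}\,\frac{4\pi z\operatorname{vol}(T')}{t^2|S^{2K+2}|}\,\frac{dz}t=(1-o(1))\operatorname{vol}(T')\,W.$$

Thus $\mu\ge(1-o(1))\Lambda$ in Lemma 3.4. Lemma 3.3(b), with $k=K+2$, allows us to take $\Gamma\to0$. With $\beta=\Gamma^{1/(2\alpha)}$, Lemma 3.4 gives a crossing probability of at least $(1-o(1))\mu/(1+\mu)$. $\square$

### 3.5 Proofs of Corollaries 3.1 and 3.2

*Corollary 3.1.* For part (a), let $\sigma_+=1+\epsilon$ and let $\sigma_-$ be as in Section 3.2.3. For part (b), let $\sigma_\pm=\nu(1\pm\epsilon)$. In both cases $1/4\le\sigma_-<1<\sigma_+\le2$ and $I(\sigma_-)=I(\sigma_+)=:I_0<1$. The upper bounds on $M^*$ follow from (12).

For the lower bounds, take $M=\lfloor(\Theta-C_1K)/I_0\rfloor$. If $n\ge C^K$, with $C$ large in terms of $C_1$, then $MI_0\ge L/2\ge450K$. So Theorem 3.2 applies at both levels. By (6) and (7),
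$$n^2\Psi(\sigma_\pm)\ge c^Kn^2(1+L/K)^{K-1/2}e^{-MI_0}\ge c^Ke^{C_1K}\rho.$$
For a large absolute constant $C_1$, and for large $N$, each of the two levels is therefore crossed with probability greater than $2\rho$. This proves part (a).

Now let $\Xi$ be any random $M\times N$ matrix, and rotate $\mathcal M_{K,n}$ by an independent uniform $U\in O(N)$. By the singular value decomposition, the function $u\mapsto|\Xi Uu|$ has the law of $u\mapsto|\Sigma Q\Phi u|$. Here $\Sigma$ is a random diagonal matrix, $Q$ is uniform in $O(M)$, $\Phi$ is a scaled orthoprojector, and the three are independent.

Given $\Sigma$ and $\Phi$, the variable $|\Sigma Q\Phi u|$ is distributed as $|\Phi u||\Sigma\theta|$, with $\theta$ uniform on $S^{M-1}$. For each $\Sigma$, one of the events $|\Sigma\theta|\ge1/\nu$ and $|\Sigma\theta|\le1/\nu$ has probability at least $1/2$. We use a secant on which $\Phi$ crosses $\sigma_+$ in the first case, and $\sigma_-$ in the second. So (1) fails with probability greater than $\rho$ on average over $U$, and hence for some fixed $U$. This proves part (b). $\square$

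*Corollary 3.2.* By Theorem 3.1(a) and (8), the level $(\rho/(C^Mn^2))^{1/(M-2K)}$ is crossed with probability at most $\rho/2$. By (12), the same holds for the level $C\sqrt{1+L/M}$. This gives the upper bound.

For the lower bound, let $\sigma=(C^M/n^2)^{1/(M-2K)}$. If $\sigma\le1/40$, then Theorem 3.2 and (8) give $\inf|\Phi u|<\sigma$ with probability at least $0.9$. Otherwise, Markov's inequality for a single secant gives $\inf|\Phi u|\le4\le160\sigma$ with probability at least $0.9$.

The bands supply $m\ge\sqrt n$ mutually orthogonal secants. So $\sup|\Phi u|$ is at least the maximum of $m$ independent copies of $\chi_M/\sqrt M$. This maximum is at least $c\sqrt{1+(\log n)/M}$ with probability at least $0.9$. $\square$

### 3.6 Remarks

1. Wherever (2) applies, the right side of (10) is at most $5/18$ of the right side of (2). To see this, take $n=VK^{K/2}/\tau^K$ and use $\Theta\le2L$. For small $\epsilon$, the coefficient of $\epsilon^{-2}\log V$ falls from $36$ to $2$, and Corollary 3.1 shows that $2$ is optimal.

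2. The normalized volume can improve the order of (3). Suppose that $\operatorname{diam}\mathcal M\le1$, that $\ell(x)\ge c\max(\tau,|x-x_0|)$, and that $\operatorname{vol}(\mathcal M\cap B(x_0,s))\le C^K\omega_Ks^K$ for all $s$. Summing over dyadic shells gives $n\le C^K\log(2/\tau)$. The term $K\log(1/\tau)$ in (3) is then replaced by $\log\log(2/\tau)+O(K)$.

3. We have not determined the $O(K)$ term uniformly in $K$, and it dominates when $L=O(K)$. The exact constant in Theorem 3.3 is proved only for Gaussian matrices, and the manifolds that attain it are disconnected. All our lower bounds use a large ambient dimension and concern nonadaptive linear maps.

## 4 Stylized Applications

### 4.1 Compressed sensing near the Whitney limit

A generic linear map to $\mathbb R^{2K+1}$ is injective on $\mathcal M$ [13]. As Baraniuk and Wakin point out, this fact carries no stability guarantee. Our results supply one. Suppose that we observe $\Phi x+e$ with $x\in\mathcal M$, and let $\hat x\in\mathcal M$ minimize the residual. Then $|\Phi\hat x-\Phi x|\le2|e|$. By the proof of Corollary 3.2, for any $M>2K$ and with probability at least $1-\rho$,
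$$|\hat x-x|\le\big(C^Mn^2/\rho\big)^{1/(M-2K)}|e|\qquad\text{for all }x\in\mathcal M\text{ and all }e.$$
The noise amplification is at most $C^Kn^2/\rho$ at $M=2K+1$. It is bounded by an absolute constant once $M\ge4K+L$.

### 4.2 Manifold learning

Some algorithms, such as ISOMAP, aim to recover only geodesic distances; see [14] for their use with random projections. Geodesic distances are preserved within $1\pm\epsilon$ as soon as $\Phi$ is injective on $\mathcal M$ and preserves the lengths of tangent vectors to that accuracy. Injectivity holds almost surely for $M>2K$. Unit tangent vectors are limits of short secants, whose nets in Lemma 2.1 grow like $n$ rather than $n^2$. Hence (10) suffices for geodesic distances with $L=\log(n/\rho)$, which halves the leading volume term.

## A Proof of Lemma 2.1

**Anchor points.** Let $0<\theta\le1/4$ and $h=\theta/(2+\theta)$. Choose a maximal disjoint family of balls $B(a,h\ell(a))$ with centers on $\mathcal M$. On each ball, $\ell$ lies between $(1-h)\ell(a)$ and $(1+h)\ell(a)$. By (5), each ball contributes at least
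$$\Big(\frac h{1+h}\,e^{-h/(1-h)}\Big)^K\ge(\theta/3)^K$$
to $\omega_K^{-1}\int\ell^{-K}$. So there are at most $n(3/\theta)^K$ centers, which we call anchors. By maximality, each $x\in\mathcal M$ has an anchor with $|x-a|\le h(\ell(x)+\ell(a))$. Since $\ell$ is $1$-Lipschitz, this gives $|x-a|\le\theta\ell(x)$.

**Long secants.** Suppose that $|x-y|>\max(\ell(x),\ell(y))/20$, and take $\theta=\delta/40$. Replacing $x$ and $y$ by their anchors changes $x-y$ by at most $\delta|x-y|$. So these secants are covered by at most $14400^Kn^2\delta^{-2K}$ secants between anchors. Every other secant is short, up to sign.

**Charts.** Normalize so that $a=0$ and $\ell(0)=1$. Let $U=\mathcal M\cap B(0,0.1)$, where $\ell\ge0.9$. By (4), the gradient of $|x|$ along $U\setminus\{0\}$ has norm at least $0.99$. Following it downward joins any $x\in U$ to $0$ by a path in $U$ of length at most $|x|/0.99$. Parallel transport along this path, with $\|\mathrm{II}\|\le1/0.9$, shows that every unit vector of $\mathrm{Tan}_x$ is within $1/8$ of $\mathrm{Tan}_0$.

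By (4), each secant of $U$ is within $1/9$ of the tangent space at one of its endpoints. Hence the orthogonal projection $\pi:U\to\mathrm{Tan}_0$ is an injective local diffeomorphism. Also $|\pi x|\ge0.99|x|$. Let $D$ be the open ball of radius $0.099$ in $\mathrm{Tan}_0$. Then $\pi(U)\cap D$ is nonempty, open and relatively closed in $D$, so $\pi$ has an inverse $g:D\to U$.

We have $\|Dg\|\le(1-1/64)^{-1/2}\le1.01$. The second derivative $D^2g$ takes values in $\mathrm{Tan}_0^\perp$, and its component normal to $\mathcal M$ is $\mathrm{II}(Dg\,\cdot,Dg\,\cdot)$. Therefore $\|D^2g\|\le1.01^3/0.9\le1.15$.

**Short secants.** Take $\theta=1/25$, which gives at most $75^Kn$ anchors. If $|x-y|\le\ell(x)/20$ and $a$ is the anchor of $x$, then both points lie within $0.094\,\ell(a)$ of $a$. In the chart at $a$, write $x=g(\xi)$ and $y=g(\xi+sv)$, with $|v|=1$ and $0<s\le0.2$. Put $w=(1+s)v$.

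The nearest point to $w$ in the unit ball is $v$. So both $v$ and $sv=w-v$ are $1$-Lipschitz functions of $w$. The vector
$$\frac{y-x}s=\int_0^1Dg(\xi+\lambda sv)\,v\,d\lambda$$
has norm at least $1$. Between two such pairs, it changes by at most
$$1.15|\xi-\xi'|+(0.575+1.01)|w-w'|\le2|(\xi,w)-(\xi',w')|.$$
Thus the secant is a $2$-Lipschitz function of $(\xi,w)$, which ranges over a subset of a ball of radius $1.25$ in $\mathbb R^{2K}$. A maximal $\delta/2$-separated subset has at most $(6/\delta)^{2K}$ points. Since $75\cdot36=2700$ and $2700+14400=17100$, both claims follow. $\square$

## B Proof of Lemma 3.1

Put $t'=3t/2$. When $\sigma>1$, we have $r>t$ and $t^2\ge2$, so $t+1/r\le t'$.

**One vector.** Integrating $(sf(s))'=(M-s^2)f(s)$ over the values beyond $r$ shows that they have probability at most $f(r)/t$. The function $\log f$ is concave. Its derivative at $r$ is $t-1/r$ if $\sigma<1$, and $-t-1/r$ if $\sigma>1$. So $f(r[\Delta])\le e^{t'\Delta}f(r)$. Integrating in $\Delta$, we obtain
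$$\mathbb P\{|Gu|\text{ is beyond }r[\Delta]\}\le e^{t'\Delta}f(r)/t. \tag{16}$$

**Two vectors.** Let $u,u'$ be at distance $\varsigma\le\delta$. Then $Gu'=\pm\sqrt{1-\varsigma^2}\,Gu+\varsigma g$, with $g$ standard Gaussian and independent of $Gu$. Given $Gu$, the norm $|Gu'|$ is a $\varsigma$-Lipschitz function of $g$, with second moment $m_2=(1-\varsigma^2)|Gu|^2+\varsigma^2M$. By the Gaussian Poincaré inequality, its mean lies between $\sqrt{m_2-\varsigma^2}$ and $\sqrt{m_2}$.

Suppose that $|Gu|$ is beyond $s=r[\Delta]>0$. If $\sigma<1$, the conditional mean is at most
$$s+\varsigma^2\frac{M-s^2}{2s}\le s+t'\delta^2.$$
If $\sigma>1$, it is at least
$$s-\varsigma^2\Big(s-\frac{M-1}s\Big)_+\ge s-t'\delta^2.$$
Gaussian concentration now gives
$$\mathbb P\big\{|Gu'|\text{ is not beyond }r[\Delta+t'\delta^2+\delta\sqrt{2z}]\ \big|\ Gu\big\}\le e^{-z} \tag{17}$$
whenever $|Gu|$ is beyond $r[\Delta]$. This also holds, trivially, if $r[\Delta]\le0$.

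**The chain.** Let $\delta_j=4^{-j}\delta_0$. For $j\ge1$, let $S_j$ be a $\delta_j$-net of $S$ of size at most $A\delta_j^{-d}$. Give each of its points a parent in $S_{j-1}$ within distance $\delta_{j-1}$. Put $z_j=2jd/\eta$ and
$$\Delta_j=\sum_{i>j}\big(t'\delta_{i-1}^2+\delta_{i-1}\sqrt{2z_i}\big).$$
Since $\sum_{i\ge1}4^{1-i}\sqrt i<1.506$, we have
$$\Delta_0\le(0.064\eta^2+0.603\sqrt\eta)\,d/t\le0.67\sqrt\eta\,d/t.$$
At this relaxation, and at all smaller ones, (16) is at most $e^{1.01d}f(r)/t$.

Suppose that $|Gu|$ is beyond $r$ somewhere on $S$. By continuity, it is beyond $r[\Delta_j]$ somewhere on $S_j$ for all large $j$. Take the least $j\ge0$ with this property. The case $j=0$ is covered by the first term of (11). If $j\ge1$, some point of $S_j$ is beyond its level while its parent is not. By (16) and (17), this has probability at most
$$A\delta_0^{-d}\,e^{1.01d}\big(4e^{-2/\eta}\big)^{jd}f(r)/t.$$
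Since $(4e^{-2/\eta})^d<0.3$, summing over $j$ proves (11).

Finally, take $\eta=1$ and let $S_0$ be a $\delta_0$-net. Then (11) and (16) give
$$P(S,r)\le1.45A\big(12.5\,e^{2.02}\,t^2/K\big)^Kf(r)/t\le140^KA\Psi.\qquad\square$$

## C Proof of Lemma 3.2

**A great sphere.** We first show that $P(S^{2K},r)\ge c^K\Psi$.

Suppose that $|r-\sqrt M|\ge10\sqrt K$, and use (13) with $j=2K$. By (9), all the $\sqrt{w_i}$ are within $5\sqrt K$ of $\sqrt M$ with reference probability at least $1/2$. On this event, for $s$ beyond $r$, the indicator in (13) equals $1$ and
$$\frac{|s^2-w_i|}s\ge\frac{|s^2-M|}{4s}\ge\frac t4.$$

For $s$ beyond $r$ and within $1/t$ of it, we have $f(s)\ge e^{-3}f(r)$. Indeed, if $\sigma>1$, then $-(\log f)'\le t+3/t$ on this interval. If $\sigma<1$, then $rt=M-r^2\ge2$, since either $r\ge1$ or $M-r^2\ge M-1$. Hence $s\ge r/2$ and $(\log f)'\le2t+4/t$. As $\gamma_{2K}=1/(2K-1)!!\ge(2K)^{-K}$, integrating (13) over the interval proves the claim in this case.

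Suppose instead that $|r-\sqrt M|<10\sqrt K$. Since $t=|r-\sqrt M|(1+1/\sigma)\ge30\sqrt K$, we get $\sigma<1/2$ and then $M<400K$. The least singular value of an $M\times(2K+1)$ Gaussian matrix is at most the distance from its first column to the span of the others. That distance has the $\chi_{M-2K}$ law. Requiring each of its coordinates to be smaller than $\sigma$ in absolute value gives
$$P(S^{2K},r)\ge(\sigma/3)^{M-2K}\ge c^K\Psi,$$
where the last step uses (8) and $M<400K$.

**Comparison with $T$.** Fix $G$ on $\mathbb R^{2K+2}$. Let $\Omega\subset S^{2K+1}$ be the set where $|Gu|$ is beyond $r$, and suppose that it is nonempty. Let $e$ be the corresponding extreme singular vector. Let $\vartheta$ be the supremum of the angles between points of $\Omega$ and the line $\mathbb Re$, truncated at $\pi/4$. For a unit vector $e'\perp e$,
$$|G(e\cos\phi+e'\sin\phi)|^2=|Ge|^2\cos^2\phi+|Ge'|^2\sin^2\phi.$$
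Hence $\Omega$ contains great circle arcs of every length less than $2\vartheta$.

Rotate $\Omega$ uniformly at random. It meets a fixed equator $S^{2K}$ with probability at most $\sqrt{2K+2}\,\vartheta$. This is trivial if $\vartheta=\pi/4$. Otherwise, meeting the equator requires one given coordinate of the rotated $e$ to lie in $[-\vartheta,\vartheta]$, and that coordinate has density at most $\sqrt{(K+1)/\pi}$.

On the other hand, $T$ separates $S^{2K+1}$ into two halves of equal volume. A uniform great circle is spanned by two independent uniform points, so it meets $T$ with probability at least $1/2$. Given the circle, the rotated arc is uniformly placed on it. So the rotated $\Omega$ meets $T$ with probability at least $\vartheta/(2\pi)$.

The law of $G$ is rotation invariant. Averaging over $G$ gives $P(T,r)\ge P(S^{2K},r)/(2\pi\sqrt{2K+2})$. $\square$

## D Proof of Lemma 3.3

**Part (a).** Assume $\sigma\le1/2$, and put $R=\|G_1\|+\|G_2\|+\sqrt M$. If $|G_1\theta-G_2\psi|<\sqrt2\,r$, then $|G_1\theta'-G_2\psi'|<3r$ whenever $|\theta'-\theta|$ and $|\psi'-\psi|$ are at most $r/R$. Each of these caps has normalized measure at least $(cr/R)^K$. So the indicator of the event is at most
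$$(CR/r)^{2K}\iint\mathbf 1\{|G_1\theta-G_2\psi|<3r\}\,d\theta\,d\psi,$$
where the integrals use the uniform probability measure on $S^K$.

Fix $\theta$, $\psi$ and $G_1$. The event inside the integral has probability at most $(2\pi)^{-M/2}\omega_M(3r)^M\le(C\sigma)^M$. On that event, $R\le2\|G_1\|+\|G_2'\|+3\sqrt M$, where $G_2'$ is the restriction of $G_2$ to $\psi^\perp$ and is independent of $G_2\psi$. By (9) and $K<M$, we obtain
$$H\le C^M\sigma^{M-2K}\big(1+\|G_1\|/\sqrt M\big)^{2K},\qquad\mathbb EH^2\le C^M\sigma^{2(M-2K)}.$$
By (8), this gives $\mathbb EH^2\le C_2^M\sigma^{(M-2K)/2}\Psi^{3/2}$ for an absolute constant $C_2\ge2$. For $\sigma\le\sigma_0:=C_2^{-2}$, the right side is at most $C_2^{2K}\Psi^{3/2}$.

**Part (b).** Put $b=\sigma^2$ and $q=MI(\sigma)$. In the present range, $q$, $t^2$ and $M(1-b)^2$ are comparable up to absolute constants, and each is at least $cK$. Let $G=[G_1,G_2]$. By (9) with $z=2\sqrt q$,
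$$\|G^TG-M\,\mathrm{Id}\|\le C_3M|1-b|$$
outside an event of probability at most $2e^{-2q}$.

Fix a small $\eta>0$, and a Euclidean $\eta$-net of $S^{k-1}$ with at most $(3/\eta)^k$ points. Outside the exceptional event, moving $\theta$ and $\psi$ to the net changes $|G_1\theta-G_2\psi|^2/2$ by at most $2\eta C_3M|1-b|$. So a crossing of $bM$ forces a net pair to cross $b'M$, where $b'=1+(1-2\eta C_3)(b-1)$.

Let $h(\xi)$ be the probability that $|\xi-g|^2/2$ is beyond $b'M$, for a standard Gaussian vector $g$. By the inequalities of Minkowski and Jensen,
$$\mathbb EH^{1+\alpha}\le Ce^{-2q}+C(3/\eta)^{4k}\,\mathbb Eh(\xi)^{1+\alpha}\qquad(0<\alpha\le1/3), \tag{18}$$
where $\xi$ is also standard Gaussian.

Put $\lambda=1/b'-1\ge-3/4$. For either sign of $\lambda$, the exponential Markov inequality gives
$$h(\xi)\le e^{\lambda b'M/2}\,\mathbb E_ge^{-\lambda|\xi-g|^2/4}=e^{(1-b')M/2}\Big(1+\frac\lambda2\Big)^{-M/2}\exp\Big(-\frac{\lambda|\xi|^2}{4+2\lambda}\Big).$$
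Integrating in $\xi$ yields $\mathbb Eh^{1+\alpha}\le e^{-MJ(\alpha)}$, where
$$2J(\alpha)=\alpha\log(1+\lambda/2)+\log\big(1+(1+\alpha/2)\lambda\big)-(1+\alpha)(1-b').$$
The argument of the second logarithm is at least $1/8$. Direct calculation gives
$$J(0)=I(\sqrt{b'}),\qquad J'(0)=\frac12J(0)+\frac12\log\frac{1+b'}{2\sqrt{b'}},\qquad|J''|\le8\lambda^2.$$

For $b'\in[\sigma_0^2,4]$, the quantities $J(0)$, $\lambda^2$ and $\log\frac{1+b'}{2\sqrt{b'}}$ are all comparable to $(1-b')^2$. Hence there are absolute constants $\alpha,c_1\in(0,1/3]$, independent of $\eta$, such that
$$J(\alpha)\ge(1+\alpha/2+2c_1)\,I(\sqrt{b'}).$$
Also $I(\sqrt{b'})\ge(1-C\eta)I(\sigma)$. A small absolute choice of $\eta$ therefore makes $MJ(\alpha)\ge(1+\alpha/2+c_1)q$. By (18),
$$\mathbb EH^{1+\alpha}\le C^Ke^{-(1+\alpha/2+c_1)q}.$$
Finally, $t^2\ge K$ and (6) give $\Psi\ge f(r)/\sqrt K\ge ce^{-q}/\sqrt K$, which completes the proof. $\square$
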